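\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Every Density Has a Largest\\ Log-Concave Background Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{acj} prove that, among the log-concave functions lying almost everywhere below a probability density on the real line, there is one of largest integral, possibly not unique. We give a one-page proof of this theorem, with no further assumption on the density. The level sets of a log-concave function are intervals, and once their endpoints converge along a maximizing sequence, the functions themselves converge outside a countable set. The only tools are the Bolzano--Weierstrass theorem, a diagonal extraction, and dominated convergence.
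\end{abstract}

\section{Introduction}

\subsection{Two-component mixture models}

In multiple testing, the density $f$ of the test statistics is often written as a mixture of a background, which accounts for the null hypotheses, and a signal, which accounts for the rest. When the signal is unrestricted, $f$ does not determine the mixing weight, and a convention is needed to define what is being estimated.

\subsection{The Patra--Sen approach}

The convention of \cite{patra} is to give a known background density as much weight as will fit under $f$. \cite{acj} let the background vary over the symmetric, the monotone, or the log-concave densities. In the first two cases the largest background is given by a formula. In the third they have no formula, and they establish existence by a compactness argument. That result, their Theorem~7, is the subject of this note.

\subsection{Our contribution}

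We prove the theorem in full in Section~\ref{sec:main}. The original proof extracts a convergent subsequence from the \emph{primitives} of a maximizing sequence, and most of its length goes into returning to the functions. It shows that the limit is absolutely continuous, bounds the log-densities and their slopes uniformly on small intervals, applies the Arzel\`a--Ascoli theorem, and matches the uniform limits with the weak limit. We extract instead from the endpoints of the \emph{level sets}. This gives pointwise convergence directly, so that none of those steps is needed and no estimate has to be made.

The later sections are not used in that proof. Section~\ref{sec:consistency} derives consistency of the plug-in procedure when the estimator of $f$ is a density that approaches $f$ on bounded intervals, in the sense of \eqref{closeness}. Section~\ref{sec:discussion} extends existence to combined shape constraints and to $\bbR^d$.

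\subsection{More related work on compactness}

We know of no other published proof of the theorem, but two can be assembled from the literature. The first combines Prokhorov's theorem with the fact that a density which is a weak limit of log-concave densities has a log-concave version \citep[Prop 2(a)]{cule}. That fact contains the difficulty. Cule and Samworth obtain it from the uniformity of weak convergence over convex sets together with Lebesgue's differentiation theorem. As they point out, it also follows from the theory of log-concave measures \citep{dharma}. The second uses a functional version of the Blaschke selection theorem \citep[Thm 2.15]{li}. It requires a common exponential envelope for the sequence, a lower bound on the maxima, and the theory of epi-convergence. The proof below relies on none of these results.

Its ingredients are classical. The extraction is a form of the selection principle of \cite{helly}, carried out on level sets, and we include its short proof. Describing the convergence of convex functions through their level sets is standard; see \citep[Lem 2.4]{li}. A pointwise $\liminf$ also serves as the log-concave version of a limit in \citep{cule}. What we add is the observation that these ingredients, with domination by $f$, are enough.

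\section{Log-concave background component}
\label{sec:main}

A function $h:\bbR\to[0,\infty)$ is log-concave if
\begin{equation}
\label{lc}
h\big((1-t)x+ty\big)\ \ge\ h(x)^{1-t}\,h(y)^t
\qquad\text{for all } x,y\in\bbR,\ 0<t<1.
\end{equation}
The right-hand side is at least $\min\{h(x),h(y)\}$, so each level set $\{h>r\}$ is an interval, possibly empty. With $\cC$ the class of log-concave densities, the background weight of a density $f$ is
\[
\pi_0:=\sup\big\{\pi:\ \pi g\le f \text{ a.e.\ for some } g\in\cC\big\}\in[0,1].
\]

\begin{thm}[\citealp{acj}, Theorem 7]
\label{thm:main}
For every density $f$ on $\bbR$, the problem
\begin{equation}
\label{problem}
\text{maximize}\quad \int h
\qquad\text{over log-concave } h:\bbR\to[0,\infty) \text{ with } h\le f \text{ a.e.}
\end{equation}
has value $\pi_0$ and has a solution. The solution need not be unique.
\end{thm}

\begin{proof}
The feasible functions with positive integral are exactly the products $\pi g\le f$ a.e.\ with $\pi>0$ and $g\in\cC$, so the value is $\pi_0$. If $\pi_0=0$, then $h=0$ is a solution. Suppose that $\pi_0>0$, and take feasible $h_k$ with $\int h_k\to\pi_0$.

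\smallskip\noindent\emph{A subsequence converges.}
For rational $r>0$, let $a_k(r)\le b_k(r)$ be the endpoints of the interval $\{h_k>r\}$, both set to $0$ if it is empty. By Bolzano--Weierstrass and a diagonal extraction, we may assume that
\[
a_k(r)\to a(r),\qquad b_k(r)\to b(r)\qquad\text{in } [-\infty,\infty],\ \text{for every rational } r>0.
\]
Let $x$ be different from these countably many limits. If $a(r)<x<b(r)$, then $h_k(x)>r$ for all large $k$. Otherwise $x<a(r)$ or $x>b(r)$, and $h_k(x)\le r$ for all large $k$. So no rational lies strictly between $\liminf h_k(x)$ and $\limsup h_k(x)$, and the two are equal. The function
\[
h:=\liminf_{k\to\infty}h_k:\ \bbR\to[0,\infty]
\]
is therefore the a.e.\ limit of $(h_k)$. Hence $h\le f$ a.e., and $\int h=\pi_0$ by dominated convergence.

\smallskip\noindent\emph{The limit is log-concave.}
Taking the $\liminf$ in \eqref{lc} shows that $h$ satisfies \eqref{lc} whenever $h(x),h(y)\in(0,\infty]$. If $h(x)=\infty$ for some $x$, then $h((x+y)/2)=\infty$ for all $y$ in $\{h>0\}$. This set has positive measure because $\pi_0>0$, which contradicts $\int h\le1$. So $h$ is finite, and \eqref{lc} is trivial when $h(x)h(y)=0$. Thus $h$ solves \eqref{problem}.

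\smallskip\noindent\emph{Uniqueness can fail.}
Let $f$ be uniform on $[0,1]\cup[2,3]$. For feasible $h$, the interval $\{h>0\}$ cannot contain $(1,2)$, so it misses $[0,1]$ or $[2,3]$, and $\int h\le\frac12$. Both $\frac12\one_{[0,1]}$ and $\frac12\one_{[2,3]}$ attain this bound.
\end{proof}

\begin{rem}
The constraint in \eqref{problem} is read almost everywhere, as in the definition of $\pi_0$ and in the original proof. If $h\le f$ is imposed everywhere for a fixed version of $f$, the same argument produces a maximizer, since $\liminf$ preserves that constraint. The value then depends on the version: it is $0$ if $f$ vanishes on the rationals.
\end{rem}

\begin{rem}
\label{rem:L1}
Dominated convergence also gives $\int|h_k-h|\to0$. Every maximizing sequence thus has a subsequence converging in $L^1$ to a solution. (When $\pi_0=0$, the sequence tends to $0$ in $L^1$.)
\end{rem}

\subsection{Estimation and consistency}
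\label{sec:consistency}

Let $\hat f$ be an estimator of $f$ based on $n$ observations. Let $\hat h$ be any solution of \eqref{problem} with $\hat f$ in place of $f$, and set $\hat\pi_0:=\int\hat h$. We assume that, as $n\to\infty$,
\begin{equation}
\label{closeness}
\mathbb{P}\big(|\hat f-f|\le\eps(1+f)\text{ a.e.\ on } I\big)\to1
\qquad\text{for every } \eps>0 \text{ and bounded interval } I.
\end{equation}
By Markov's inequality, this holds if the essential supremum of $|\hat f-f|$, or of $\max\{\hat f,f\}/\min\{\hat f,f\}-1$, over each bounded interval tends to $0$ in mean. The second of these is the hypothesis under which \citet[Thm 8]{acj} show that $\hat\pi_0$ is consistent. Their truncation argument adapts to \eqref{closeness}, and Remark~\ref{rem:L1} adds a conclusion about $\hat h$.

\begin{thm}
If $\hat f$ is a density and satisfies \eqref{closeness}, then $\hat\pi_0\to\pi_0$ in probability, and the $L^1$ distance from $\hat h$ to the set of solutions of \eqref{problem} tends to $0$ in probability.
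\end{thm}

\begin{proof}
Fix $I$ and $\eps\in(0,1)$, and work on the event in \eqref{closeness}. Define
\[
Th:=\big((1-\eps)h-\eps\big)_+\one_I,
\qquad
\Delta:=\int_{\bbR\setminus I}f+2\eps(1+|I|).
\]
The map $T$ preserves order. It also preserves log-concavity, because $s\mapsto\log((1-\eps)e^s-\eps)$ is increasing and concave on the half-line where it is defined. Moreover, $Tf\le\hat f$ and $T\hat f\le f$ a.e. So $T$ sends the feasible functions of each problem to feasible functions of the other.

Both $f$ and $\hat f$ integrate to $1$, so $\int_{\bbR\setminus I}\hat f\le\int_{\bbR\setminus I}f+\eps(1+|I|)$. Since $0\le h-Th\le\eps(1+h)$ on $I$, we get $\int|h-Th|\le\Delta$ for any $h$ feasible for either problem. Applying this to a solution of each gives $|\hat\pi_0-\pi_0|\le\Delta$. It also shows that $\hat h$ is within $\Delta$ of $T\hat h$, which is feasible for \eqref{problem} and has integral at least $\pi_0-2\Delta$.

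Given $\eta>0$, Remark~\ref{rem:L1} provides $\delta>0$ such that every feasible function with integral at least $\pi_0-\delta$ is within $\eta$ of a solution. Choose $I$, and then $\eps$, so that $\Delta\le\min\{\eta,\delta/2\}$. With probability tending to $1$, we then have $|\hat\pi_0-\pi_0|\le\eta$ and $\hat h$ within $2\eta$ of a solution.
\end{proof}

\section{Conclusion and discussion}
\label{sec:discussion}

The existence proof uses log-concavity in two separate ways: the level sets supply a convergent subsequence, and the inequality \eqref{lc} passes to the limit. This separation gives existence in two further settings raised in the discussion of \cite{acj}.

\subsection{Combinations}

A pointwise $\liminf$ of even functions is even. Likewise, a pointwise $\liminf$ of functions that vanish on $(-\infty,0)$ and are non-increasing on $[0,\infty)$ has both of these properties. The proof of Theorem~\ref{thm:main} therefore shows, unchanged, that every density has a largest symmetric log-concave background, and a largest monotone log-concave background on $[0,\infty)$.

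\subsection{Generalization to higher dimensions}

Problem \eqref{problem} also has a solution for every density on $\bbR^d$. Only the extraction changes, with distance functions replacing endpoints, as in the usual selection arguments for convex sets.

Fix a rational $r>0$. The set $C_k:=\{h_k>r\}$ is convex, and $\rho_k:=\min\{1,\operatorname{dist}(\cdot,C_k)\}$ is $1$-Lipschitz. Along a subsequence, $\rho_k$ converges on $\mathbb{Q}^d$, and hence everywhere, to some $\rho$. The set $C:=\{\rho=0\}$ is closed and convex, so its boundary is null. If $x\notin C$, then $x\notin C_k$ for all large $k$. If $C$ contains the closed ball of radius $\delta\in(0,1)$ about $x$, then $x\in C_k$ for all large $k$. Otherwise, for infinitely many $k$, separating $x$ from $C_k$ gives a unit vector $u_k$ with $\rho_k(x+\delta u_k)\ge\delta$, and a limit point $u$ of these vectors has $\rho(x+\delta u)\ge\delta$, a contradiction. After a diagonal extraction over $r$, the sequence $(h_k)$ converges outside a countable union of null sets, and the existence proof concludes as before.

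\end{document}
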